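# Double Sampling Learning of Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex sets are one of the most general geometric concept classes, and under the Gaussian distribution on $\mathbb R^d$ learning them takes $\exp(\Omega(\sqrt d))$ examples. We determine which spherically symmetric distributions suffer from this curse of dimensionality. Arbitrary convex sets are learnable from $O_\varepsilon(d)$ examples **if and only if** the distribution has no thin shell. If $\ln\|X\|$ is log-concave with standard deviation $s\le2$, the sample complexity is
$$d\cdot\exp\big(\widetilde\Theta(\min\{d,\ 1/(s\varepsilon)\})\big).$$
This covers generalized Gaussians, Student distributions and the uniform distribution on a ball. For Gaussian convex cones we obtain the tight bound $d\cdot\exp(\widetilde\Theta(\min\{d,1/\varepsilon\}))$. The upper bounds come from **D**ouble **S**ampling **S**parse **A**pproximation (**DSSA**), which compares the means of a convex function under two Gaussians of different variances. DSSA describes any supremum of a Gaussian process to relative accuracy $\delta$ with $\exp(\widetilde O(1/\delta))$ linear forms, where the best previous construction uses $\exp(O(1/\delta^2))$.

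## 1 Introduction

Convex sets have infinite VC dimension, so they can be learned only under assumptions on the data distribution. For Gaussian data, Klivans, O'Donnell and Servedio (2008) learn them to error $\varepsilon$ from $d^{O(\sqrt d/\varepsilon^2)}$ examples, and show that $\exp(\Omega(\sqrt d))$ examples are necessary. Later work on product distributions also pays exponentially in a power of $d$ (Harms and Yoshida, 2022; Black et al., 2023).

A similar barrier arises in certified robustness. Li et al. (2022) overcome it, under a concentration assumption, with two ingredients. They evaluate a classifier under a *second sampling distribution*, and they use a *generalized Gaussian whose norm does not concentrate*. This suggests two questions about learning.

***Q1:** Which spherically symmetric distributions allow arbitrary convex sets to be learned without the curse of dimensionality?*

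***Q2:** What is the sample complexity as a function of the dimension, the accuracy and the spread of the norm?*

To our knowledge both questions were open. We answer Q1 exactly. We answer Q2, up to logarithmic factors in the exponent, for a class that contains the usual spherical families. Our main *contributions* are the following.

- We propose DSSA, which approximates suprema of Gaussian processes by polynomials with $\exp(\widetilde O(1/\delta))$ product terms, in any dimension.
- We prove upper and lower bounds on the sample complexity under every spherically symmetric distribution. Both have the form $d$ times a function of the shell width.
- We show that the bounds match for generalized Gaussians, Student distributions and convex cones.
- We give a polynomial-time learner for fixed accuracy and fixed spread.

**Related Work.** Klivans et al. (2008) learn Gaussian convex *cones* from $d^{O(1/\varepsilon^2)}$ examples. De et al. (2024) and Nadimpalli (2026) approximate convex sets of bounded geometric width, including cones, by a dimension-free number of halfspaces. This already gives sample bounds for cones that are linear in $d$. The closest result to ours is Nadimpalli's approximation of a Gaussian supremum by a shifted subprocess of size $\exp(O(1/\delta^2))$, which is optimal among subprocesses. We use it as one step and then pass to a different kind of approximant. Livshyts (2014) determines the maximal surface area of convex sets under log-concave spherical measures, which also depends on the spread of the norm.

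Several other tools have precedents. Our degree bound is close in spirit to the convex influences of De et al. (2022) and to the bound of Bshouty and Tamon (1996) for monotone functions. Combining a degree bound with an $\ell_1$ bound on coefficients follows Mansour (1995), and the sampling step is Maurey's (Pisier, 1981). Our hard instances are the random polytopes of Nazarov (2003), as in Klivans et al. (2008), and the counting argument is from Benedek and Itai (1991).

## 2 Preliminaries and Background

Let $\gamma$ be the standard Gaussian measure, and let $G,Z$ be independent standard Gaussians whose dimensions are clear from context. All $O(\cdot)$ constants are absolute. A *cone* is a convex set that is closed under positive scaling. A distribution $P$ on $\mathbb R^d$ is *spherical* if it is invariant under orthogonal maps and $P(\{0\})=0$.

**Distribution-specific learning.** The learner knows $P$ and receives points $X\sim P$ labelled by an unknown closed convex set $K$. It must output a set $H$ with $P(H\triangle K)\le\varepsilon$, with probability at least $2/3$. Let $N_P(\varepsilon)$ be the least number of examples that suffices. In the *agnostic* setting the labels are arbitrary, and error is measured in excess of the best closed convex set.

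**Definition 1 (Shell Mass).** For $w>0$, let
$$S_P(w):=\sup_{R>0}P\big(R\le\|X\|\le Re^{w}\big).$$

**Definition 2 (Sparse Polynomial).** A polynomial is *$(m,D)$-sparse* if it is a sum of at most $m$ products, each of at most $D$ affine functions.

## 3 DSSA Overview

Let $f(x)=\max_{t\in T}\langle t,x\rangle$, and let $f_\sigma(x)=\mathbb E f(x+\sigma Z)$ be its randomized smoothing. Smoothing suppresses high-degree Hermite terms, so we need to know how far it moves $f$.

A second distribution answers this exactly. Let $\gamma^+=\mathcal N(0,(1+\sigma^2)I)$. Jensen's inequality gives $f_\sigma\ge f$ pointwise, and therefore
$$\|f_\sigma-f\|_{L^1(\gamma)}=\mathbb E_{\gamma^+}f-\mathbb E_\gamma f=\big(\sqrt{1+\sigma^2}-1\big)\,\mathbb E_\gamma f. \tag{1}$$
The error is quadratic in $\sigma$, whereas the Lipschitz bound is linear. This is why our exponents contain $1/\varepsilon$ instead of $1/\varepsilon^2$.

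DSSA then replaces $f_\sigma$ by a sparse polynomial. Cones are epigraphs of such functions $f$, and general convex sets are sections of cones.

**Data Distributions.** We call a spherical $P$ *regular with spread $s$* if $\ln\|X\|$ has a log-concave density with standard deviation $s\le2$. The logarithm of a Gamma variable of shape $\alpha\ge1/2$ is log-concave, with variance $\Theta(1/\alpha)$ and at most $\pi^2/2$. This gives the first two rows below. For the ball, $-d\ln\|X\|$ is a standard exponential variable.

| Name | Density | Spread $s$ |
|---|---|---|
| Generalized Gaussian, integer $0\le k<d/2$ | $\propto\lVert x\rVert^{-2k}e^{-\lVert x\rVert^2/2}$ | $\Theta((d-2k)^{-1/2})$ |
| Student, $\nu\ge1$ (Cauchy if $\nu=1$) | $\propto(1+\lVert x\rVert^2/\nu)^{-(d+\nu)/2}$ | $\Theta(\min\{d,\nu\}^{-1/2})$ |
| Uniform on the ball | $\propto\mathbf 1[\lVert x\rVert\le1]$ | $1/d$ |

The generalized Gaussian is the smoothing family of Zhang et al. (2020) and Li et al. (2022).

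## 4 Theoretical Analysis of DSSA

We first approximate suprema, then cones, and then arbitrary convex sets. We finish with the lower bound.

### DSSA describes a supremum with $\exp(\widetilde O(1/\delta))$ linear forms.

**Theorem 1.** *Let $T\subset\mathbb R^n$ be finite and nonempty, and let $f(x)=\max_{t\in T}\langle t,x\rangle$. Suppose $\max_{t\in T}\|t\|\le W$ and $\mathbb Ef(G)\le W$. For every $\delta\in(0,1/2]$ there is an $(m,D)$-sparse polynomial $q$ with $\|f-q\|_{L^1(\gamma)}\le\delta W$, where*
$$D=O(\delta^{-1}\ln(1/\delta)),\qquad \ln m=O(\delta^{-1}\ln^2(1/\delta)).$$

*Proof sketch.* The full proof is in Appendix B.1. By (1), Hermite degree $D$ suffices. We replace $f$ by a softmax whose inverse temperature does not depend on $n$. Its derivatives are cumulants, so its Hermite components have small $\ell_1$ norm over products of linear forms. Sampling these products gives $q$.

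### DSSA covers all cones with entropy linear in the dimension.

**Theorem 2.** *Let $n\ge2$ and $\eta\in(0,1/10]$. There is a finite family $\mathcal H$ of sets such that every cone $C\subseteq\mathbb R^n$ satisfies $\gamma(C\triangle H)\le\eta$ for some $H\in\mathcal H$, and*
$$\ln|\mathcal H|\le n\cdot\exp\Big(O\big(\min\{\eta^{-1}\ln^5(1/\eta),\ n\ln(1/\eta)\}\big)\Big).$$

*Proof sketch.* The full proof is in Appendix B.2. A cone of measure at least $\eta$ is thin in only $O(\ln(1/\eta))$ orthogonal directions. After stretching them, it is the epigraph of a supremum with $W=\operatorname{polylog}(1/\eta)$. Theorem 1 then places it near a class of small VC dimension.

### Without a thin shell, linearly many examples suffice.

**Theorem 3.** *Let $P$ be spherical, and suppose $S_P(w)\le\varepsilon$, where $w\in(0,1]$ and $\varepsilon\in(0,1/2]$. Choose $0<R_-\le R_+$ with $P(R_-\le\|X\|\le R_+)\ge1-\varepsilon$, and put*
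$$b=\min\{1/\varepsilon,\ 1+\ln(R_+/R_-)\},\qquad h=b/w.$$
*Closed convex sets can be learned properly and agnostically under $P$, to excess error $12\varepsilon$, from*
$$d\cdot\exp\Big(O\big(\min\{h\ln^5(2h),\ d\ln(2h)\}\big)\Big)$$
*examples.*

*Proof sketch.* The full proof is in Appendix B.3. A convex set meets each ray in an interval, so blurring the radius by a factor $e^w$ changes distances by $O(\varepsilon)$. The blurred distribution is dominated by a multiple of a sum of $O(b)$ Cauchy distributions. Under a Cauchy distribution, convex sets correspond to Gaussian cones in one more dimension.

### A thin shell forces exponentially many examples.

**Theorem 4.** *There are absolute constants $c_1,h_0>0$ with the following property. Let $P$ be spherical, let $h_0\le h\le d/4$, and suppose $S_P(1/h)>\varepsilon/c_1$. Then*
$$N_P(\varepsilon)\ge d\,e^{h/100}.$$
*The same bound holds for the total number of labels used by a learner with membership queries.*

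*Proof sketch.* The full proof is in Appendix B.4. We intersect $e^{\Theta(h)}$ random halfspaces whose boundaries cut the shell. The distance from this polytope to any fixed set is bounded below by a function of the random normals with a very small Lipschitz constant. Gaussian concentration and counting finish the proof.

### The shell width determines the sample complexity.

**Corollary 5.**

1. *Let $P_d$ be spherical on $\mathbb R^d$ for each $d$. Then $\limsup_d N_{P_d}(\varepsilon)/d<\infty$ for every $\varepsilon>0$ if and only if*
$$\lim_{w\to0}\ \limsup_{d\to\infty}S_{P_d}(w)=0.$$
2. *There are absolute constants $d_0,\varepsilon_0$ such that, for $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and every regular $P$ with spread $s$,*
$$N_P(\varepsilon)=d\cdot\exp\big(\widetilde\Theta(\min\{d,\ 1/(s\varepsilon)\})\big).$$
*Here $\widetilde\Theta$ hides powers of $\ln(1/(s\varepsilon))$, which occur only in the upper bound.*
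3. *In the same range, learning cones under $\gamma$ on $\mathbb R^d$ has sample complexity $d\cdot\exp(\widetilde\Theta(\min\{d,1/\varepsilon\}))$.*

The proof is in Appendix B.5.

**Remark.** (1) For the generalized Gaussian the exponent is $\min\{d,\sqrt{d-2k}/\varepsilon\}$. The standard Gaussian is the endpoint $k=0$. In the range $d/2-15\le k<d/2$ that Li et al. (2022) use for certification, $d\cdot\exp(\widetilde O(1/\varepsilon))$ examples suffice for every convex set.

(2) The Student distribution with fixed $\nu$ behaves in the same way. It differs from a Gaussian by a single random scalar factor.

(3) A degree bound alone would give $d^{\widetilde O(1/\varepsilon)}$ examples in these cases. Sparsity makes the dependence on $d$ linear, and Theorem 4 shows that the factors $d$ and $\exp(\Omega(1/\varepsilon))$ must multiply.

## 5 DSSA Computational Method

The learner of Theorem 3 minimizes empirical error over a finite cover and is not time-efficient. If more examples are available, the reduction to cones can be combined with the Hermite bound of Klivans et al. (2008).

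For a unit interval $J=[u,u+1)$, put $\lambda_J=e^u/\sqrt d$ and $\iota_J(x)=(x,\lambda_J)/\|(x,\lambda_J)\|$. The method has three steps.

1. Cover all but $\varepsilon^2$ of the law of $\ln\|X\|$ by disjoint unit intervals $J$.
2. Form the features $\mathbf 1[\ln\|x\|\in J]\cdot\iota_J(x)^\alpha$ for all monomials of degree at most $D$.
3. Run $L_1$ regression on these features and threshold the result (Kalai et al., 2008).

**Proposition 6.** *Let $P$ be regular with spread $s$, and let $\varepsilon\le1/2$. With $D=O(s^{-2}\varepsilon^{-4}\ln^2(1/\varepsilon))$, this method agnostically learns closed convex sets to excess error $O(\varepsilon)$ in time $(d+2)^{O(D)}$.*

The proof is in Appendix C.

## 6 Conclusion

Among spherical distributions, the thin shell is the only obstacle to learning convex sets from linearly many examples. For regular distributions, its width also determines the sample complexity up to logarithmic factors in the exponent. Appendix D lists the remaining gaps.

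---

## Appendix A: Standard Facts

**(F1) Gaussian inequalities** (see Ledoux and Talagrand, 1991). If $g$ is $L$-Lipschitz, then $\operatorname{Var}g(G)\le L^2$, and each tail of $g(G)-\mathbb Eg(G)$ beyond $t$ has probability at most $e^{-t^2/(2L^2)}$. Sudakov's minoration states that a finite $\delta$-separated set $S$ satisfies $\ln|S|=O(\delta^{-2}(\mathbb E\max_{v\in S}\langle v,G\rangle)^2)$.

**(F2) Brascamp–Lieb (1976).** If a probability measure has a log-concave density relative to $\gamma$, its covariance is at most $I$.

**(F3) Log-concave variables.** Let $Y$ be a real random variable with a log-concave density.

- Its density is at most $1/\sqrt{\operatorname{Var}Y}$, and $\Pr[|Y|>t\sqrt{\mathbb EY^2}]\le e^{1-t}$ (Lovász and Vempala, 2007).
- If $Y\ge0$, then $\mathbb EY^2\le2(\mathbb EY)^2$ (Karlin et al., 1961).

**(F4) VC bounds.** Suppose a class is defined by a conjunction of two polynomial inequalities, of degree at most $\Delta\ge2$ in the point and in $p$ real parameters. Then its VC dimension is $O(p\ln\Delta)$ (Goldberg and Jerrum, 1995). Under any distribution, a class of VC dimension $V$ has an $\eta$-cover of log-size $O(V\ln(2/\eta))$ (Haussler, 1995).

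**(F5) Spherical caps** (Ball, 1997). For $\theta$ uniform on the unit sphere of $\mathbb R^d$, a unit vector $e$ and $t\ge0$, we have $\Pr[\langle e,\theta\rangle\ge t]\le e^{-dt^2/2}$. Also $\mathbb E\langle e,\theta\rangle^4\le3/d^2$.

**(F6) Entropy and moments.** Suppose $\pi$ has density at most $1/p$ relative to $\gamma$. Let $\mu$ be its mean, and let $\lambda_i$ be the eigenvalues of its second-moment matrix $M$. Then
$$\|\mu\|^2\le2\ln(1/p),\qquad\sum_i(\lambda_i-1-\ln\lambda_i)\le2\ln(1/p).$$
Indeed, $\ln(1/p)\ge\mathrm{KL}(\pi\|\gamma)\ge\mathbb E_\pi\ln(d\gamma'/d\gamma)$ for every nondegenerate Gaussian $\gamma'$. Take $\gamma'=\mathcal N(\mu,I)$ and $\gamma'=\mathcal N(0,M)$.

## Appendix B: Proofs in Section 4

### B.1 Proof of Theorem 1

By scaling, assume $W=1$. Function norms are taken under $\gamma$.

The first lemma is the sparsification theorem of Nadimpalli (2026), in softmax form. The idea of combining Sudakov's minoration with Brascamp–Lieb along an interpolation is his. We include a proof for completeness.

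**Lemma B.1.** *There are $S\subseteq T$, real numbers $(c_v)_{v\in S}$ and $1\le\beta=O(\delta^{-3})$ such that*
$$F(x)=\beta^{-1}\ln\sum_{v\in S}e^{\beta(\langle v,x\rangle+c_v)}$$
*satisfies $\|f-F\|_2\le3\delta$.*

*Proof.* Let $S$ be a maximal $\delta$-separated subset of $T$. By (F1), $\ln|S|=O(\delta^{-2})$. For each $t\in T$ choose $r_t$ with $t+r_t\in S$ and $\|r_t\|\le\delta$, taking $r_t=0$ for $t\in S$. Put $\Lambda=\max\{1,\ln|T|\}/\delta$.

For $\theta\in[0,1]$ and $c\in\mathbb R^T$, define probability weights
$$p_t(x)\propto\exp\big(\Lambda(\langle t+\theta r_t,x\rangle+c_t)\big),\qquad\sum_tp_t(x)=1.$$
Let $\pi_t$ have density $p_t/\mathbb E_\gamma p_t$ relative to $\gamma$. Since $\ln p_t$ is concave, (F2) gives $\operatorname{Var}_{\pi_t}\langle r_t,x\rangle\le\delta^2$.

Let $c(\theta)$ solve
$$c_t'(\theta)=-\mathbb E_{\pi_t}\langle r_t,x\rangle,\qquad c(0)=0.$$
The right side is smooth in $(\theta,c)$. By Jensen's inequality,
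$$\ln(1/\mathbb E_\gamma p_t)\le\ln|T|+2\Lambda(\sqrt n+\|c\|_\infty).$$
So (F6) shows that the right side grows sublinearly in $c$, and the solution exists on $[0,1]$.

Now set $\Phi_\theta(x)=\Lambda^{-1}\ln\sum_t\exp(\Lambda(\langle t+\theta r_t,x\rangle+c_t(\theta)))$. Then
$$\partial_\theta\Phi_\theta(x)=\sum_tp_t(x)\big(\langle r_t,x\rangle+c_t'(\theta)\big).$$
Jensen's inequality gives
$$\|\partial_\theta\Phi_\theta\|_2^2\le\sum_t(\mathbb E_\gamma p_t)\operatorname{Var}_{\pi_t}\langle r_t,x\rangle\le\delta^2.$$
Hence $\|\Phi_1-\Phi_0\|_2\le\delta$. Also $|\Phi_0-f|\le\ln|T|/\Lambda\le\delta$.

After merging terms with equal slopes, $\Phi_1$ is a softmax over $S$ with some shifts $c_v$. Define $F$ with these shifts and $\beta=\max\{1,\ln|S|\}/\delta$. Both $F$ and $\Phi_1$ exceed $\max_v(\langle v,x\rangle+c_v)$ by an amount in $[0,\delta]$, so $|F-\Phi_1|\le\delta$. ∎

For $\mathbf v=(v_1,\dots,v_j)\in S^j$, define the normalized Wick product
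$$\psi_{\mathbf v}(x)=\frac1{\sqrt{j!}}\,\mathbb E_Z\prod_{l=1}^j\langle v_l,x+\mathrm iZ\rangle.$$
Its squared norm is the permanent of the Gram matrix of $\mathbf v$ divided by $j!$, so $\|\psi_{\mathbf v}\|_2\le1$. Expanding the expectation gives one product of linear forms for each partial matching of $\{1,\dots,j\}$. Hence $\psi_{\mathbf v}$ is $(j!,j)$-sparse.

**Lemma B.2.** *For $j\ge1$, the degree-$j$ Hermite component of $F$ has the form $F_j=\sum_{\mathbf v\in S^j}a_{\mathbf v}\psi_{\mathbf v}$ with $\sum_{\mathbf v}|a_{\mathbf v}|\le(\beta j)^j$.*

*Proof.* Fix $x$, and let $V\in S$ be drawn from the softmax weights of $F$ at $x$. Then
$$F(x+y)-F(x)=\beta^{-1}\ln\mathbb Ee^{\beta\langle V,y\rangle}.$$
Thus $\nabla^jF(x)$ is $\beta^{j-1}$ times the $j$-th cumulant tensor of $V$:
$$\nabla^jF(x)=\beta^{j-1}\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{B\in\mathcal P}\mathbb E\,V^{\otimes B},$$
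where $\mathcal P$ ranges over the partitions of $\{1,\dots,j\}$.

Each tensor product in this sum is an average of tensors $v_1\otimes\dots\otimes v_j$ with $\mathbf v\in S^j$. Moreover, $\sum_{\mathcal P}(|\mathcal P|-1)!$ is at most the number of ordered partitions, which is at most $j^j$. Averaging over $x\sim\gamma$ gives
$$\mathbb E\nabla^jF(G)=\sum_{\mathbf v}a'_{\mathbf v}\,v_1\otimes\dots\otimes v_j,\qquad\sum_{\mathbf v}|a'_{\mathbf v}|\le(\beta j)^j.$$
Gaussian integration by parts gives
$$F_j(x)=\frac1{j!}\big\langle\mathbb E\nabla^jF(G),\ \mathbb E_Z(x+\mathrm iZ)^{\otimes j}\big\rangle.$$
So we can take $a_{\mathbf v}=a'_{\mathbf v}/\sqrt{j!}$. ∎

*Proof of Theorem 1.* Choose $\sigma$ with $\sqrt{1+\sigma^2}=1+\delta$, and put $\rho=1/(1+\delta)$. By (1), $\|f-f_\sigma\|_1\le\delta$.

By homogeneity, $f_\sigma=\rho^{-1}U_\rho f$, where $U_\rho g(x)=\mathbb Eg(\rho x+\sqrt{1-\rho^2}Z)$. The operator $U_\rho$ multiplies the degree-$j$ Hermite component by $\rho^j$. Put
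$$D=\lceil2\delta^{-1}\ln(1/\delta)\rceil,\qquad q_0=\sum_{j=0}^D\rho^{j-1}F_j,$$
so that $\rho^D\le\delta$. Since $0\le\mathbb Ef\le1$ and $\operatorname{Var}f\le1$, we have $\|F\|_2\le\sqrt2+3\delta\le3$. Therefore
$$\|f_\sigma-q_0\|_2\le\rho^{-1}\|f-F\|_2+\rho^D\|F\|_2\le8\delta.$$

By Lemma B.2, the nonconstant part of $q_0$ is a linear combination of the $\psi_{\mathbf v}$ whose coefficients have total absolute value $A\le D(\beta D)^D$. Draw $\lceil A^2/\delta^2\rceil$ terms independently, with probabilities proportional to the absolute coefficients. Give each term its sign, multiply it by $A$, and average. The result is an unbiased estimate with expected squared $L^2$ error at most $\delta^2$.

Fix a draw that achieves this error and add back the constant term. The resulting polynomial $q$ satisfies $\|f-q\|_1\le10\delta$. It is $(m,D)$-sparse with
$$m\le1+D!\,\lceil A^2/\delta^2\rceil=\exp\big(O(\delta^{-1}\ln^2(1/\delta))\big).$$
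Replacing $\delta$ by $\delta/10$ proves the theorem. ∎

### B.2 Proof of Theorem 2

Put $\ell=\ln(1/\eta)>2$.

**Lemma B.3.** *Every cone $C\subseteq\mathbb R^n$ is within Gaussian measure $4\eta$ of a set*
$$\Big\{x:\ \sum_{i\le2\ell}\langle z_i,x\rangle^2\le1\ \text{ and }\ q(x)\ge0\Big\},\tag{2}$$
*where $z_i\in\mathbb R^n$ and $q$ is $(m,D)$-sparse, with $D=O(\eta^{-1}\ell^4)$ and $\ln m=O(\eta^{-1}\ell^5)$.*

*Proof.* If $\gamma(C)\le\eta$ or $\gamma(C)=1$, a constant $q$ and $z_i=0$ suffice. Otherwise, the closure of $C$ is a countable intersection of halfspaces through the origin, and the boundary of $C$ is null. At a cost of $\eta$, we may therefore assume
$$C=\{x:\langle a,x\rangle\ge0\ \text{ for all }a\in\mathcal A\},\qquad\gamma(C)>\eta,$$
where $\mathcal A$ is a finite nonempty set of nonzero vectors.

**(1) Few directions are thin.** Let $X$ have law $\gamma$ conditioned on $C$, which is log-concave. Write $\mu=\mathbb EX$ and $M=\mathbb EXX^\top=\sum_i\lambda_ie_ie_i^\top$, with orthonormal $e_i$. Put $\tau=1/(32\ell^3)$, and call $i$ *thin* if $\lambda_i<\tau$.

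A thin index has $\lambda_i-1-\ln\lambda_i>1$. By (F6), the number $r$ of thin indices is at most $2\ell$, and $\|\mu\|^2\le2\ell$. Define
$$A=\sum_i\min\{1,\sqrt{\lambda_i/\tau}\}\,e_ie_i^\top,\qquad E=\Big\{x:\sum_{i\text{ thin}}\frac\tau{\lambda_i}\langle e_i,x\rangle^2\le1\Big\}.$$

If $X\notin E$, some thin $i$ has $|\langle e_i,X\rangle|>\sqrt{\lambda_i/(r\tau)}\ge4\ell\sqrt{\lambda_i}$. By (F3),
$$\Pr[X\notin E]\le2\ell e^{1-4\ell}\le\eta.\tag{3}$$

The density of $\gamma$ relative to the law of $AG$ is $\det(A)\exp((\|A^{-1}x\|^2-\|x\|^2)/2)$. On $E$ this is at most $\sqrt e<2$. Hence, for every measurable set $Y$,
$$\gamma(E\cap AY)\le2\gamma(Y).\tag{4}$$
In particular, $C'=A^{-1}C$ satisfies $\gamma(C')\ge\eta(1-\eta)/2\ge\eta/3$.

**(2) The stretched cone is an epigraph.** We have $C'=\{y:\langle Aa,y\rangle\ge0\text{ for all }a\in\mathcal A\}$. Put $\mu'=A^{-1}\mu$. Since $\langle e_i,\mu\rangle^2\le\lambda_i$,
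$$\|\mu'\|^2\le\|\mu\|^2+r\tau\le3\ell.$$

For $a\in\mathcal A$, the variable $\langle a,X\rangle$ is nonnegative and log-concave. By (F3) and $M\succeq\tau A^2$,
$$\langle Aa,\mu'\rangle=\mathbb E\langle a,X\rangle\ge\sqrt{a^\top Ma/2}\ge\sqrt{\tau/2}\,\|Aa\|.$$
So $\mu'\neq0$, and $u=\mu'/\|\mu'\|$ satisfies $\langle Aa,u\rangle\ge\|Aa\|/L$ with $L=14\ell^2$.

Write $y=zu+v$ with $v\perp u$. Then
$$C'=\{z\ge f(v)\},\qquad f(v)=\max_{a\in\mathcal A}\langle t_a,v\rangle,\qquad t_a=-\frac{\mathrm{proj}_{u^\perp}(Aa)}{\langle Aa,u\rangle},$$
and $\|t_a\|\le L$.

The function $f(v)-z$ is $2L$-Lipschitz and has mean $\mathbb Ef\ge0$. It is nonpositive with probability at least $\eta/3$. By (F1),
$$\mathbb Ef\le W:=L\sqrt{8\ln(3/\eta)}=O(\ell^{5/2}).$$

**(3) Approximation.** Since $W\ge L$, Theorem 1 applies on $u^\perp$ with $\delta=\eta/W$. It gives a polynomial $q'$ of the stated sparsity with $\|f-q'\|_1\le\eta$. Let $H'=\{z\ge q'(v)\}$. The coordinate $z$ is independent of $v$ and has density below $1$, so $\gamma(C'\triangle H')\le\eta$.

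The set $H=E\cap AH'$ has the form (2). By (3) and (4),
$$\gamma(C\triangle H)\le\gamma(C\setminus E)+\gamma\big(E\cap A(C'\triangle H')\big)\le3\eta.$$
Adding the cost of the polyhedral approximation gives $4\eta$. ∎

*Proof of Theorem 2.* The sets (2) are described by $O(n(mD+\ell))$ real parameters and two polynomial inequalities of degree $O(D)$. They can also be described by the monomial coefficients of the two polynomials, which number at most $2(D+2)^n$. By (F4), they have an $\eta$-cover of the claimed size. By Lemma B.3, this is a $5\eta$-cover of the cones. Replacing $\eta$ by $\eta/5$ completes the proof. ∎

### B.3 Proof of Theorem 3

For a unit interval $J$ with left endpoint $u$, put $\lambda_J=e^u/\sqrt d$. Let $Q_J$ be the Cauchy law of $\lambda_JG/|Z|$, where $G\in\mathbb R^d$ and $Z\in\mathbb R$. For a convex set $K$, define
$$C_J(K)=\{(g,z):z>0,\ \lambda_Jg/z\in K\}\subset\mathbb R^{d+1}.$$

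**Lemma B.4.** *The set $C_J(K)$ is a cone, and*
$$Q_J(K\triangle K')=2\gamma\big(C_J(K)\triangle C_J(K')\big).$$
*Under $Q_J$, the density of $\ln\|X\|$ is at least an absolute constant $c_0\in(0,1]$ throughout $J$.*

*Proof.* The set is closed under positive scaling. It is closed under addition because $(g+g')/(z+z')$ is a convex combination of $g/z$ and $g'/z'$. The identity follows by conditioning on $z>0$.

For the density bound, write $\ln\|X\|=u+\ln(\|G\|/\sqrt d)-\ln|Z|$. The event $\|G\|/\sqrt d\in[1/2,2]$ has probability bounded below uniformly in $d$. The variable $-\ln|Z|$ is independent of $G$, and its density is bounded below on $[-1,2]$. ∎

*Proof of Theorem 3.*

**(1) Blurring the radius.** Let $U=\ln\|X\|$ under $P$, and let $B=\lceil1/\varepsilon\rceil$. Clip $U$ to $[\ln R_-,\ln R_+]$, and take the quantiles of the clipped variable at levels $(i-\frac12)/B$ for $1\le i\le B$. Let $U_0$ be a uniformly chosen one of these $B$ quantiles. For every interval $I$,
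$$|\Pr[U\in I]-\Pr[U_0\in I]|\le\varepsilon+1/B\le2\varepsilon.$$
In particular, $U_0$ gives mass at most $3\varepsilon$ to any interval of length $w$.

Let $U'$ be $U_0$ plus an independent uniform variable on $[0,w]$. It has three properties.

- Its density is at most $3\varepsilon/w$.
- Its support is covered by a family $\mathcal J$ of at most $b+1\le2b$ unit intervals.
- For every interval $I$, $|\Pr[U\in I]-\Pr[U'\in I]|\le5\varepsilon$.

The last property holds because blurring moves mass at most $3\varepsilon$ into $I$ and at most $3\varepsilon$ out of $I$.

Let $P'$ be the spherical law with log-radius $U'$. If $K$ and $K'$ are convex, then $K\triangle K'$ meets each ray in at most two intervals. Together with Lemma B.4, this gives
$$P(K\triangle K')\le10\varepsilon+P'(K\triangle K')\le10\varepsilon+\frac{3\varepsilon}{c_0w}\sum_{J\in\mathcal J}Q_J(K\triangle K').\tag{5}$$

**(2) A finite cover.** Take $\mathcal H$ from Theorem 2 with $n=d+1$ and $\eta=c_0/(24h)$. Label each closed convex set $K$ by choosing, for every $J\in\mathcal J$, a member of $\mathcal H$ within $\eta$ of $C_J(K)$.

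Two sets with the same label satisfy $Q_J(K\triangle K')\le4\eta$ for every $J$. By (5), they satisfy $P(K\triangle K')\le11\varepsilon$. Choosing one set for each label that occurs gives an $11\varepsilon$-cover by closed convex sets, of log-size at most $2b\ln|\mathcal H|$.

**(3) Learning.** By Hoeffding's inequality, empirical risk minimization over this cover has excess error at most $12\varepsilon$ with $O(\varepsilon^{-2}b\ln(2|\mathcal H|))$ examples.

It remains to absorb the factor $\varepsilon^{-2}b$. We have $b\le h$. If $b=1/\varepsilon$, then $1/\varepsilon\le h$. Otherwise $[\ln R_-,\ln R_+]$ is covered by at most $h$ intervals of length $w$, so $1-\varepsilon\le h\varepsilon$. In both cases $1/\varepsilon\le2h$, and the stated bound follows. ∎

### B.4 Proof of Theorem 4

**Lemma B.5.** *Under the assumptions of Theorem 4, there is a random closed convex set $\mathbf K$ such that every measurable set $H$ satisfies*
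$$\Pr[P(H\triangle\mathbf K)\le\varepsilon]\le\exp(-2d\,e^{h/100}).$$

*Proof.* After scaling, the shell $\Omega=\{1\le\|x\|\le e^{1/h}\}$ has $P(\Omega)>\varepsilon/c_1$. Let $\pi=P(\cdot\mid\Omega)$.

Put $a=\sqrt h$ and $r=\lceil1/\Pr[Z>a]\rceil$, where $Z$ is a scalar Gaussian. Draw independent standard Gaussian vectors $g_1,\dots,g_r$. Let $v_j$ be the projection of $g_j$ onto the ball of radius $2\sqrt d$, and set
$$\varphi(x)=\max_j\langle v_j,x\rangle,\qquad\mathbf K=\{\varphi\le a\}.$$

Fix $H$. Let $\xi=1$ on $H$ and $\xi=-1$ elsewhere, and let $\chi(t)=\min\{1,\max\{t,0\}\}$. Define
$$\Psi=\mathbb E_{x\sim\pi}\,\chi\big(a\,\xi(x)(\varphi(x)-a)\big).$$
The integrand is positive only on $H\triangle\mathbf K$, so $\Psi\le\pi(H\triangle\mathbf K)$.

**(1) The mean of $\Psi$.** Fix $x\in\Omega$. Both numbers $(a\pm1/a)/\|x\|$ lie in $[a-2/a,\ a+1/a]$. By Mills' ratio, the Gaussian tail on this interval is $\Theta(1/r)$. For $h_0$ large, each of the events
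$$\max_j\langle g_j,x\rangle\ge a+1/a\qquad\text{and}\qquad\max_j\langle g_j,x\rangle\le a-1/a$$
therefore has probability at least an absolute constant, which we call $3c_1$.

By (F1), the probability that some $v_j\ne g_j$ is at most $re^{-d/2}\le e^{-h}\le c_1$. Here we used $r\le e^h$ and $h\le d/4$. So the integrand equals $1$ with probability at least $2c_1$, whichever sign $\xi(x)$ has. Hence $\mathbb E\Psi\ge2c_1$.

**(2) The Lipschitz constant of $\Psi$.** Move $(v_j)$ along a segment inside the product of balls, with velocity $\Delta=(\Delta_j)$. At a given time, let $A_j$ be the set of $x\in\Omega$ for which $j$ is the least maximizing index and $\varphi(x)\ge a-1/a$.

The sets $A_j$ are disjoint. On $A_j$, the cosine of the angle between $x$ and $v_j$ is at least $a/(4\sqrt d)$. By (F5), $\pi(A_j)\le e^{-h/32}$.

Outside $\bigcup_jA_j$ the integrand is locally constant in time. Also, (F5) gives $\|\langle\Delta_j,\cdot\rangle\|_{L^4(\pi)}\le2\|\Delta_j\|/\sqrt d$. By Hölder's and the Cauchy–Schwarz inequalities, at almost every time,
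$$|\Psi'|\le a\sum_j\mathbb E_\pi\big[\mathbf 1_{A_j}|\langle\Delta_j,x\rangle|\big]\le\frac{2a}{\sqrt d}\sum_j\pi(A_j)^{3/4}\|\Delta_j\|\le\frac{2a}{\sqrt d}\,e^{-h/128}\,\|\Delta\|.$$
The last step uses $\sum_j\pi(A_j)^{3/2}\le\max_j\pi(A_j)^{1/2}$. Projection onto a ball is $1$-Lipschitz, so the same Lipschitz bound holds for $\Psi$ as a function of $(g_j)$.

**(3) Concentration.** If $P(H\triangle\mathbf K)\le\varepsilon$, then $\Psi<c_1$. By (F1), this has probability at most
$$\exp\big(-c_1^2\,d\,e^{h/64}/(8h)\big).$$
For $h_0$ large, this is at most $\exp(-2d\,e^{h/100})$. ∎

*Proof of Theorem 4.* Run the learner on $\mathbf K$, and suppose it uses at most $N$ labels. Condition on its internal randomness and on the unlabelled examples, which are independent of $\mathbf K$. Its output is then one of at most $2^N$ fixed sets, even if it makes adaptive queries. By Lemma B.5,
$$2/3\le2^N\exp(-2d\,e^{h/100}),$$
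which implies $N\ge d\,e^{h/100}$. ∎

### B.5 Proof of Corollary 5

**Part 1.** The limit exists because $S_{P_d}(w)$ is monotone in $w$. Suppose it is zero. Given $\varepsilon\in(0,1)$, some $w\in(0,1]$ has $S_{P_d}(w)\le\varepsilon/12$ for all large $d$. Theorem 3 applies with $h\le12/(\varepsilon w)$, which does not depend on $d$.

Now suppose the limit is $\alpha>0$, and take $\varepsilon=c_1\alpha/2$. For every $h\ge h_0$, infinitely many $d$ satisfy $S_{P_d}(1/h)>\alpha/2$. Theorem 4 gives $\limsup_dN_{P_d}(\varepsilon)/d\ge e^{h/100}$. Since $h$ is arbitrary, the limit superior is infinite.

**Part 2.** By (F3), $S_P(w)\le w/s$. Also by (F3), all but $\varepsilon/12$ of the law of $\ln\|X\|$ lies in an interval of length $O(\ln(1/\varepsilon))$. Theorem 3, with accuracy $\varepsilon/12$ and $w=s\varepsilon/12$, gives the upper bound.

By Chebyshev's inequality, an interval of length $4s$ carries at least $3/4$ of that law. Hence $S_P(w)\ge w/(7s)$ for $w\le s$. For $\varepsilon\le c_1/8$, this gives $S_P(8s\varepsilon/c_1)>\varepsilon/c_1$. Theorem 4 now applies with
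$$h=\min\{d/4,\ c_1/(8s\varepsilon)\},$$
which is at least $h_0$ for suitable $d_0$ and $\varepsilon_0$.

**Part 3.** Empirical risk minimization over the cover of Theorem 2 gives the upper bound.

For the lower bound, let $P=Q_J$ on $\mathbb R^{d-1}$, which is regular with $s=\Theta(1)$. Take $\mathbf K$ from Lemma B.5 at accuracy $4\varepsilon$, with $h$ chosen as in Part 2.

Fix $H\subseteq\mathbb R^d$, and suppose some closed convex $K_0$ has $\gamma(H\triangle C_J(K_0))\le\varepsilon$. By Lemma B.4, every $K$ with the same property satisfies $P(K\triangle K_0)\le4\varepsilon$. Whether or not such a $K_0$ exists, it follows that
$$\Pr[\gamma(H\triangle C_J(\mathbf K))\le\varepsilon]\le\exp(-2(d-1)e^{h/100}).$$
The counting argument in the proof of Theorem 4 finishes the proof. ∎

## Appendix C: Proof of the Computational Method

We use two published results.

- Every cone has Gaussian surface area at most $1$. Consequently, its indicator is within squared $L^2(\gamma)$ distance $\eta$ of a polynomial of degree $O(\eta^{-2})$ (Klivans et al., 2008).
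- Suppose every concept is within $L^2(P)$ distance $O(\varepsilon)$ of the span of $m$ given features. Then $L_1$ regression followed by thresholding has excess error $O(\varepsilon)$ and runs in time $\mathrm{poly}(m/\varepsilon)$ (Kalai et al., 2008, applied to the feature vector).

*Proof of Proposition 6.* By (F3), $r=O(\ln(1/\varepsilon))$ unit intervals suffice in the first step. Put $\eta=c_0s\varepsilon^2/(2r)$.

Fix $K$ and one interval $J$. Approximate the indicator of $C_J(K)$ to squared error $\eta$ by a polynomial of degree $D=O(\eta^{-2})$. Conditioning on $z>0$ at most doubles this error.

For $X=\lambda_JG/|Z|$, the direction of $(G,|Z|)$ is $\iota_J(X)$, and its norm is independent of that direction. Fixing the norm at a suitable value gives a polynomial $p_J$ of degree at most $D$ with
$$\mathbb E_{Q_J}\big(\mathbf 1_K(X)-p_J(\iota_J(X))\big)^2\le2\eta.$$

On $\{\ln\|x\|\in J\}$ we have $P\le Q_J/(c_0s)$, by (F3) and Lemma B.4. So the function $\sum_J\mathbf 1[\ln\|x\|\in J]\,p_J(\iota_J(x))$ is within squared $L^2(P)$ distance
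$$\varepsilon^2+\frac{2r\eta}{c_0s}=2\varepsilon^2$$
of $\mathbf 1_K$. It lies in the span of at most $r(d+2)^D$ features, so the regression guarantee applies. ∎

## Appendix D: Limitations and Future Directions

Three gaps remain.

1. The upper and lower exponents in Corollary 5 differ by polylogarithmic factors.
2. For irregular radial laws spread over many scales, Theorem 3 loses the factor $b\le1/\varepsilon$ in the exponent. This does not affect the characterization in Part 1 of Corollary 5.
3. The sample-optimal learner and the polynomial-time learner are different algorithms. We do not know whether time $\mathrm{poly}(d)\cdot\exp(\widetilde O(1/(s\varepsilon)))$ is achievable.
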